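# A short proof that linear convergence of gradient descent forces weak-strong-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis (2024) proved that a smooth function is weak-strongly-convex whenever gradient descent, Euclidean or Riemannian, contracts the distance to its minimizer. In this work, we give a shorter proof that uses the distance instead of its square. It recovers the original parameters from a sharp bound that does not depend on the curvature.

*Keywords:* Gradient descent; Linear convergence; Riemannian optimization; Weak-strong-convexity; Restricted secant inequality.

## 1. Introduction

Linear convergence of gradient descent is by now known under several conditions weaker than strong convexity [Karimi et al. (2016)]. One of them is weak-strong-convexity, also called strong quasar-convexity, whose geodesic version appears in the symmetric eigenvalue problem [Alimisis and Vandereycken (2022)]. Alimisis (2024) showed, with explicit parameters, that this condition is also necessary for the distance to the optimum to contract. Theorem 5 of that paper treats Euclidean space and Theorem 11 treats manifolds.

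Both proofs expand the squared distance after one step. This produces a squared gradient norm, which is removed by Young's inequality with a tuned parameter. On manifolds, the expansion also needs a triangle comparison inequality from [Alimisis et al. (2020)], and its curvature factor is carried into the result.

Three other works are close to ours. Zhang and Yin (2013, Theorem 5) make the same expansion and discard the squared gradient norm, obtaining the *restricted secant inequality* $\langle\nabla f(x),x-x^*\rangle\ge\nu\|x-x^*\|^2$. Hermant et al. (2024, Lemma 4) show that this inequality and smoothness imply weak-strong-convexity. Together, these results give the Euclidean theorem qualitatively, but they do not always reach its parameters (Remark 1). Finally, Zhang (2016, proof of Proposition 1) applies the triangle inequality to the unsquared contraction in order to bound the norm of the gradient from below.

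We also pass through the restricted secant inequality, but we obtain it from the following observation:

> The distance to the minimizer is convex along a gradient step. Its initial rate of decrease is therefore at least its average rate of decrease over the step.

In Euclidean space this is one application of the Cauchy–Schwarz inequality (Theorem 4). On manifolds it is the classical convexity of the distance function, which we derive from the second variation formula (Theorem 7). The expansion, Young's inequality, the tuning and the triangle comparison all become unnecessary.

## 2. Basic notions and background

Until Section 4, $E\subseteq\mathbb R^n$ is open and convex, and $f:E\to\mathbb R$ is a $C^1$ function with a unique global minimizer $x^*$.

**Definition 1.** The function $f$ is *weak-strongly-convex* with parameters $a,\mu>0$ if, for all $x\in E$,
$$
f(x)-f(x^*)+\frac\mu2\|x-x^*\|^2\le\frac1a\langle\nabla f(x),x-x^*\rangle. \tag{1}
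$$

**Definition 2.** The function $f$ is *$\gamma$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le\gamma\|x-y\|$ for all $x,y\in E$.

A gradient step of size $\eta>0$ sends $x$ to $\tilde x:=x-\eta\nabla f(x)$. For a contraction constant $0<c\le1$, we write throughout
$$
q:=\sqrt{1-c}.
$$

## 3. Main result

Smoothness enters only through a standard estimate.

**Lemma 3.** If $f$ is $\gamma$-smooth, then $f(x)-f(x^*)\le\frac\gamma2\|x-x^*\|^2$ for all $x\in E$.

*Proof.* Since $\nabla f(x^*)=0$, the gradient has norm at most $\gamma s$ at distance $s$ from $x^*$. Integrate along the segment from $x^*$ to $x$. ∎

> **Theorem 4.** Let $f$ be $\gamma$-smooth, and suppose that for some $0<c\le1$ and all $x\in E$,
> $$\|\tilde x-x^*\|^2\le(1-c)\|x-x^*\|^2.$$
> Then $f$ is weak-strongly-convex with any parameters $a,\mu>0$ such that
> $$a\le\frac{2(1-q)}{\eta(\gamma+\mu)}. \tag{2}$$
> These include the parameters of [Alimisis (2024), Theorem 5], namely
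> $$a=\frac1{2\gamma\eta}\,\frac{c}{1-\sqrt c/2},\qquad \mu=\frac\gamma2. \tag{3}$$

*Proof.* Fix $x\in E$ and put $d=\|x-x^*\|$. Since $\|\tilde x-x^*\|\le qd$, the Cauchy–Schwarz inequality gives
$$
\eta\langle\nabla f(x),x-x^*\rangle=d^2-\langle\tilde x-x^*,x-x^*\rangle\ge(1-q)d^2. \tag{4}
$$
Using Lemma 3, (2) and (4) in turn, we get
$$
f(x)-f(x^*)+\frac\mu2d^2\le\frac{\gamma+\mu}2d^2\le\frac{1-q}{a\eta}d^2\le\frac1a\langle\nabla f(x),x-x^*\rangle. \tag{5}
$$
For the parameters (3), substituting $c=(1-q)(1+q)$ in the numerator turns (2) into $3q+4\sqrt c\le5$. This holds because $(q,\sqrt c)$ is a unit vector and $(3,4)$ has norm $5$. ∎

**Remark 1.** The factor $1-q$ in (2) cannot be increased, for any $c$. Indeed, take $f(x)=\frac\gamma2\|x\|^2$ and $\eta=(1-q)/\gamma$. Then $\tilde x=qx$, and (1) is equivalent to (2). The argument of Zhang and Yin (2013) gives (4) with $c/2$ in place of $1-q$. For $\mu=\gamma/2$ this leads to $a=2c/(3\gamma\eta)$, which falls short of (3) whenever $c>1/4$.

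**Remark 2.** Smoothness affects only the values of the parameters. The identity in (4) also gives $\eta\langle\nabla f(x),x-x^*\rangle\le(1+q)d^2$, so the radial derivative of $f$ at distance $s$ from $x^*$ is at most $(1+q)s/\eta$. Under the contraction assumption, Lemma 3 and Theorem 4 therefore hold for every $C^1$ function, with $(1+q)/\eta$ in place of $\gamma$.

## 4. Extension of Theorem 4 to Riemannian manifolds

Let $M$ be a complete Riemannian manifold with sectional curvatures at most $k_{\max}$. Let $E\subseteq M$ be open and geodesically convex: any two of its points are joined by exactly one geodesic inside $E$, and this geodesic is minimizing. Again, $f:E\to\mathbb R$ is $C^1$ with a unique global minimizer $x^*$. The textbook facts that we use are stated in Appendix A.

**Definition 5.** The function $f$ is *geodesically $\gamma$-smooth* if $\|\operatorname{grad}f(x)-\Gamma_y^x\operatorname{grad}f(y)\|\le\gamma\operatorname{dist}(x,y)$ for all $x,y\in E$, where $\Gamma_y^x$ is parallel transport along the connecting geodesic. It is *geodesically weak-strongly-convex* with parameters $a,\mu>0$ if, for all $x\in E$,
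$$
f(x)-f(x^*)+\frac\mu2\operatorname{dist}^2(x,x^*)\le\frac1a\langle\operatorname{grad}f(x),-\log_x(x^*)\rangle. \tag{6}
$$

The *step* from $x\in E$ is the geodesic
$$
\sigma(t)=\exp_x(-t\eta\operatorname{grad}f(x)),\qquad 0\le t\le1,
$$
and $\tilde x:=\sigma(1)$. We work under the convention that $\log_{x^*}$ is defined along the steps:

**(C)** No step meets the cut locus of $x^*$.

This adds no hypothesis to [Alimisis (2024), Theorem 11]. The definition of geodesic convexity given there asks for the connecting geodesic to be unique, and (C) is then automatic. If uniqueness is asked only inside $E$, which allows spheres, (C) still holds whenever the iterates remain in $E$. If they may also leave $E$, the statement is false without some condition such as (C). These three claims are proved in Appendix B.

The following classical fact takes the place of the Cauchy–Schwarz inequality.

**Lemma 6.** Let $\sigma:[0,1]\to M$ be a geodesic that avoids the cut locus of $x^*$, and let $r(t)=\operatorname{dist}(\sigma(t),x^*)$. If $k_{\max}\,r(t)^2\le\pi^2/4$ for all $t$, then $r$ is convex.

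*Proof.* Convexity is a local property. Near a zero $t_0$ of $r$ we have $r(t)=\|\dot\sigma\|\,|t-t_0|$, which is convex. So let $\ell=r(t)>0$ and put $\omega=\pi/(2\ell)$, so that $k_{\max}\le\omega^2$. The second variation formula (A.2) gives
$$
r''(t)\ge\int_0^\ell\big(\|J'\|^2-\omega^2\|J\|^2\big)\,ds=\int_0^\ell\|J'-\omega\cot(\omega s)J\|^2\,ds\ge0,
$$
where $J$ is a smooth vector field with $J(0)=0$. The equality holds because the integrands differ by the derivative of $\omega\cot(\omega s)\|J\|^2$, a function that vanishes at $s=\ell$ and as $s\to0$. ∎

> **Theorem 7.** Let $f$ be geodesically $\gamma$-smooth, and suppose that for some $0<c\le1$ and all $x\in E$,
> $$\operatorname{dist}^2(\tilde x,x^*)\le(1-c)\operatorname{dist}^2(x,x^*).$$
> If $k_{\max}>0$, suppose also that $\eta\le2/\gamma$ and that $\operatorname{dist}(x,x^*)<\pi/(4\sqrt{k_{\max}})$ for all $x\in E$.
>
> Then $f$ is geodesically weak-strongly-convex with any parameters $a,\mu>0$ satisfying (2), and in particular with the parameters (3).

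*Proof.* Inequality (6) is trivial at $x^*$. Fix $x\ne x^*$, let $\sigma$ be its step, and put $r(t)=\operatorname{dist}(\sigma(t),x^*)$ and $d=r(0)$.

If $k_{\max}>0$, we locate the step as in [Alimisis (2024)]. Its length is $\eta\|\operatorname{grad}f(x)\|\le\eta\gamma d\le2d$, and both of its ends are within distance $d$ of $x^*$. Hence
$$
r(t)\le2d<\frac{\pi}{2\sqrt{k_{\max}}}. \tag{7}
$$
Lemma 6 therefore applies for either sign of $k_{\max}$, and $r'(0)\le r(1)-r(0)\le-(1-q)d$. By the first variation formula (A.1),
$$
\eta\langle\operatorname{grad}f(x),-\log_x(x^*)\rangle=-d\,r'(0)\ge(1-q)d^2,
$$
which is the analogue of (4). The proof of Lemma 3, along the geodesic from $x^*$ to $x$, gives $f(x)-f(x^*)\le\frac\gamma2d^2$. The chain (5) now yields (6). ∎

**Remark 3.** Theorem 11 of [Alimisis (2024)] asserts (6) with
$$
a=\frac1{2\gamma\eta}\,\frac{c}{1-\sqrt{\bar\delta c}/2},\qquad\mu=\frac\gamma2.
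$$
Here $\bar\delta=1$ if $k_{\max}\le0$, and otherwise $\bar\delta=\tau\cot\tau$ with $\tau=2\sqrt{k_{\max}}\operatorname{dist}(x,x^*)<\pi/2$. Since $0<\bar\delta\le1$, this value of $a$ is at most the one in (3), so Theorem 7 contains that result. It also shows that positive curvature causes no loss in the parameters.

## 5. Conclusion

The necessity of weak-strong-convexity comes from comparing two quantities with the squared distance to the minimizer. Contraction bounds the inner product in (1) from below, because the distance is convex along a step. Smoothness bounds the optimality gap from above. The argument and its sharp constant are the same in Euclidean space and on manifolds, where the curvature bound serves only to keep the distance convex.

## Appendix A. Facts from Riemannian geometry

*Variation of length* [Chavel (2006), Chapter II]: Let $\sigma$ be a geodesic that avoids the cut locus of $x^*$, and let $r(t)=\operatorname{dist}(\sigma(t),x^*)$. Fix $t$ with $\ell=r(t)>0$, and let $\beta:[0,\ell]\to M$ be the unit-speed minimizing geodesic from $x^*$ to $\sigma(t)$. The curves $s\mapsto\exp_{x^*}\big(\frac s\ell\log_{x^*}\sigma(t+\varepsilon)\big)$ form a smooth variation of $\beta$, with lengths $r(t+\varepsilon)$. Let $J$ be the component of the variation field orthogonal to $\dot\beta$, so that $J(0)=0$. The first and second variation formulas read
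$$
r'(t)=\langle\dot\sigma(t),\dot\beta(\ell)\rangle=\frac1\ell\langle\dot\sigma(t),-\log_{\sigma(t)}(x^*)\rangle, \tag{A.1}
$$
$$
r''(t)=\int_0^\ell\big(\|J'\|^2-K(\dot\beta,J)\,\|J\|^2\big)\,ds. \tag{A.2}
$$
Here $J'$ is the covariant derivative along $\beta$ and $K$ is the sectional curvature; the last term is zero where $J=0$. There is no boundary term in (A.2), because one endpoint is fixed and the other moves along a geodesic.

The next two facts are used only in Appendix B.

*Nearest cut point* [do Carmo (1992), Chapter 13, Proposition 2.12]: In a complete manifold, a cut point of $p$ that is nearest to $p$ is either conjugate to $p$ along a minimizing geodesic or the midpoint of a geodesic loop based at $p$.

*Conjugate points* [Lee (2018), Chapter 11]: If $k_{\max}\le0$, there are no conjugate points. If $k_{\max}>0$, there are none along a geodesic shorter than $\pi/\sqrt{k_{\max}}$.

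## Appendix B. The convention (C) from Section 4

### B.1 When it is automatic

**Proposition 8.** Under the remaining hypotheses of Theorem 7, (C) holds in each of the following cases:

1. any two points of $E$ are joined by only one geodesic of $M$;
2. $\tilde x\in E$ for all $x\in E$.

*Proof.* In case 1 there is no geodesic loop at $x^*$, since stopping it just before its end would give a second geodesic from $x^*$ to a point of $E$. A nearest cut point of $x^*$ must then be conjugate to $x^*$. So the cut locus is empty if $k_{\max}\le0$, and lies at distance at least $\pi/\sqrt{k_{\max}}$ otherwise. The steps avoid it by (7), whose proof did not use (C).

In case 2, note that the geodesic in $E$ from $x$ to $y$ extends slightly beyond $y$ inside $E$, where it is still minimizing. Thus no point of $E$ is a cut point of another, and it suffices to show that the steps lie in $E$. Consider the set of $x\in E$ at which the continuous vector fields $-\eta\operatorname{grad}f(x)$ and $\log_x(\tilde x)$ agree. It contains $x^*$ and is closed in $E$. It is also open, because $(x,v)\mapsto(x,\exp_xv)$ is injective near $(x,\log_x\tilde x)$. Since $E$ is connected, the two fields agree everywhere. Each step is therefore the geodesic in $E$ from $x$ to $\tilde x$. ∎

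### B.2 Why it cannot be omitted in general

Let $M$ be the flat cylinder $\mathbb R\times(\mathbb R/4\mathbb Z)$, with $k_{\max}=0$. The set $E=(-300,300)\times(-1,1)$ is geodesically convex in the sense of Section 4. Put
$$
f(z,\theta)=\tfrac12(z^2+\theta^2)+\theta h(z),\qquad h(z)=\tfrac25\max(z-10,0)^2.
$$
The gradient of $f$ is Lipschitz on $E$. Since $f\ge z^2/10+\theta^2/2$, the unique minimizer is the origin.

With $\eta=1$, the step from $(z,\theta)$ ends at $(-\theta h'(z),\,-h(z)\bmod4)$. For $z\le10$ this is the origin. For $z>10$ its squared distance to the origin is at most $0.64z^2+4\le0.68z^2$. The contraction assumption thus holds with $c=0.32$. However, at $x=(200,-0.95)$,
$$
\langle\operatorname{grad}f(x),-\log_x(x^*)\rangle=z^2+\theta^2+\theta\big(zh'(z)+h(z)\big)=40000.9025-42598<0,
$$
so (6) fails for all $a,\mu>0$.
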